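\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\K}{\mathbf K}
\newcommand{\KJ}{\mathbf K^{\mathrm{Jac}}}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Sq}{\mathcal S}
\newcommand{\Trig}{\mathcal T}
\newcommand{\lojL}{\mathsf L}
\newcommand{\lojC}{\mathsf c}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}

\title{Sharp dependence on the problem size in sums-of-squares hierarchies with correlative sparsity}
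\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the degree of a correlatively sparse positivity certificate depends on the size of the problem. Consider a polynomial of degree $d$, bounded by $1$ on $[-1,1]^n$, whose cliques have at most $w$ variables and satisfy the running intersection property. If it is at least $\varepsilon$ on the cube, then it has a sparse Schm\"udgen certificate of degree $100d/\sqrt\varepsilon$ in each variable, and a sparse Putinar certificate of total degree $800wd/\sqrt\varepsilon$. Neither the dimension nor the number of cliques enters. On a set defined by $\bar k$ constraints of bounded degree, with \L ojasiewicz exponent $\lojL$ and constant $\lojC$, degree $O_\lojL\big(\lojC\,(w+\log 2w\,\log 2\bar k)(d^2/\varepsilon)^{\lojL}\big)$ suffices. We prove matching lower bounds in both settings, jointly in $w$, $d$, $\varepsilon$, $\lojC$ and $\bar k$. In particular, the product of the two logarithms is necessary.
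\end{abstract}

\tableofcontents

\section{Introduction}

This paper is concerned with the degree that sparse sums-of-squares relaxations need on large problems. Let
\[f_{\min}=\min_{x\in S}f(x),\qquad S=\{x\in[-1,1]^n: g_1(x)\geq0,\dots,g_{\bar k}(x)\geq 0\},\]
where $f$ and the $g_i$ are polynomials. The hierarchies of Lasserre \cite{Las01} and Parrilo \cite{Par} search for the largest $\lambda$ such that $f-\lambda$ is a combination of the constraints with sum-of-squares (SOS) coefficients of bounded degree. Such a certificate lies in the \emph{preordering} if products of constraints are allowed, and in the \emph{quadratic module} if they are not. Convergence follows from the theorems of Schm\"udgen \cite{Sch} and Putinar \cite{Put}. A rate of convergence amounts to a bound on the degree needed to certify a polynomial $p\geq\varepsilon$.

In the dense case, the dependence on $\varepsilon$ for fixed constraints is now known. After a series of improvements, among them \cite{FF,LS,BM,BS,GKV,HVZ}, the optimal orders were announced, with formally verified proofs, in \cite{Opt}; see also \cite{ZG} and Table \ref{tab}. The constants in those optimal bounds depend on the dimension and on the constraints.

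\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
\bf setting & \bf certificate & \bf total degree & \bf ref.\\
\hline
dense, cube & preordering & $O(\varepsilon^{-1/2})$ & \cite{LS}\\
dense, cube & both & $\Theta(\varepsilon^{-1/4})$ & \cite{Opt}\\
dense, Archimedean & quadratic module & $\Theta(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ & \cite{Opt,ZG}\\
sparse, cube & preordering & $O(\varepsilon^{-(w+3)/2})$ & \cite{KMR}\\
\hline
sparse, cube & both & $\Theta(wd\,\varepsilon^{-1/2})$ & Thms.~\ref{thm:cube}, \ref{thm:cubelow}\\
sparse, general & both & $\Theta\big(\lojC(w+\log w\log\bar k)(d^2/\varepsilon)^{\lojL}\big)$ & Thms.~\ref{thm:gen}, \ref{thm:genlow}\\
\hline
\end{tabular}
\caption{Worst-case degree of a certificate for $p\geq\varepsilon$ with $\|p\|\leq 1$. In the first four rows the implied constants depend on the dimension and the other data. In the fifth they are absolute. In the sixth they depend only on $\lojL$ and on the degree of the constraints.}
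\label{tab}
\end{table}

A problem is \emph{correlatively sparse} if its variables are covered by $\ell$ groups, called cliques, of at most $w$ variables each, so that every constraint and every term of the objective involves a single clique. Waki, Kim, Kojima and Muramatsu \cite{WKKM} proposed to use only squares that involve a single clique. Under the running intersection property this hierarchy converges \cite{Las06,GNS}, though not always finitely \cite{NQTZ}. The work closest to ours is that of Korda, Magron and R\'ios-Zertuche \cite{KMR}, who obtained the first rates. Their exponents do not involve $n$, but their degree bounds do. On the cube, for $\|p\|=1$ and small $\varepsilon$, they require degree at least of order
\[\sqrt n\,(\ell/\varepsilon)^{(w+3)/2}\]
in each variable \cite[Theorem 2]{KMR}. On general domains, the constant produced by their proof is exponential in $\ell$ \cite[Theorem 4]{KMR}.

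Sparse relaxations are used when $n$ and $\ell$ are large, so even the best exponent of $\varepsilon$ would not by itself describe their cost. Here we find the order of the whole degree bound. On the cube it does not depend on $n$ or $\ell$, and it is linear in $w$ and $d$. On general domains it does grow with the number of constraints, at the rate $\log w\log\bar k$.

We use the polynomial kernel method \cite{FF,LS}, carried out on the torus as in \cite{BR}, and the splitting by partial minimization of \cite{GNS}. In \cite{KMR} the polynomial is split first, the pieces are approximated by polynomials of high degree, and a kernel is inverted on each piece. We invert one kernel on the whole polynomial and split afterwards. Sharp dependence on the size then requires three further tools: a dimension-free estimate for the Jackson kernel (Lemma \ref{lem:jackson}), a kernel with very small tails (Lemma \ref{lem:local}), and a conversion from preorderings to quadratic modules with no logarithmic loss (Lemma \ref{lem:product}). Other borrowed ideas are credited where they appear.

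Section \ref{sec:notations} fixes the notation, and Section \ref{sec:results} states and discusses the results.

\subsection{Notations}\label{sec:notations}

For $J\subseteq\{1,\dots,n\}$, we write $\R[x_J]$ for the polynomials in $(x_i)_{i\in J}$. Degree means total degree unless stated otherwise, and degree bounds may be real numbers. The Chebyshev polynomial of degree $N$ is $T_N$. For vectors, $|\cdot|_1$ and $|\cdot|_\infty$ are the usual norms, and $\dist_\infty$ refers to the latter. The letter $C$ denotes an absolute constant that may change from line to line.

Let $\T=\R/2\pi\mathbb Z$, represented by $[-\pi,\pi)$ and equipped with normalized Lebesgue measure. The space $\Trig_d$ consists of the complex trigonometric polynomials on $\T^n$ of degree at most $d$, that is, with frequencies $|k|_1\leq d$. We identify $p\in\R[x]$ with $p(\cos\theta_1,\dots,\cos\theta_n)$, which has the same degree. The supremum norm on $[-1,1]^n$ or on $\T^n$, and the induced operator norm, are written $\|\cdot\|$. Finally, $\Sq_{R,J}$ is the cone of sums of squares of real trigonometric polynomials in $\theta_J$ of degree at most $R/2$.

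\subsection{Results}\label{sec:results}

For a finite family $\mathbf h\subset\R[x_J]$, the truncated quadratic module $\Q_{R,J}(\mathbf h)$ consists of the sums $\sigma_0+\sum_{h\in\mathbf h}\sigma_hh$ in which the coefficients are SOS in $\R[x_J]$ and each term has degree at most $R$. Put $\mathbf b_J=\{1-x_i^2\}_{i\in J}$. As in \cite{KMR}, we truncate the preordering of the cube variable by variable: $\mathcal P_{r\mathbf 1,J}$ consists of the sums
\begin{equation}\label{eq:preorder}
\sum_{A\subseteq J}\sigma_A\prod_{i\in A}(1-x_i^2),\qquad \sigma_A\text{ SOS in }\R[x_J],
\end{equation}
in which each term has degree at most $r$ in each variable.

\begin{definition}
The cliques $J_1,\dots,J_\ell\subseteq\{1,\dots,n\}$ have the \emph{running intersection property} if, for each $j\geq2$, the set $J_j\cap(J_1\cup\dots\cup J_{j-1})$ lies in one of $J_1,\dots,J_{j-1}$. A polynomial, trigonometric polynomial or continuous function is \emph{sparse} if it is a sum of functions of the same kind, each depending on a single clique.
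\end{definition}

Throughout, the cliques cover $\{1,\dots,n\}$, have the running intersection property, and satisfy $|J_j|\leq w$. The constraints are covered by index sets $K_1,\dots,K_\ell$, with $\mathbf g_{K_j}=\{g_i\}_{i\in K_j}\subset\R[x_{J_j}]$. We put
\[S_j=\{x\in[-1,1]^{J_j}:g_i(x)\geq0\text{ for all }i\in K_j\}.\]

\begin{definition}
A \emph{sparse decomposition of degree $R$} of $p$ is an identity $p=h_1+\dots+h_\ell$ in which $h_j\in\R[x_{J_j}]$ has degree at most $R$ and is nonnegative on $S_j$.
\end{definition}

Sparse certificates of either type are sparse decompositions. Our lower bounds apply to all sparse decompositions.

\subsubsection{Sparse representations on \texorpdfstring{$[-1,1]^n$}{the cube}}

\begin{theorem}\label{thm:cube}
Let $p$ be a sparse polynomial of degree at most $d$, with $d\geq1$, and suppose that $p\geq\varepsilon>0$ on $[-1,1]^n$. Then
\begin{enumerate}[label=(\alph*)]
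\item $p\in\mathcal P_{r\mathbf 1,J_1}+\dots+\mathcal P_{r\mathbf 1,J_\ell}$ whenever $r\geq100\,d\sqrt{\|p\|/\varepsilon}$;
\item $p\in\Q_{R,J_1}(\mathbf b_{J_1})+\dots+\Q_{R,J_\ell}(\mathbf b_{J_\ell})$ whenever $R\geq800\,wd\sqrt{\|p\|/\varepsilon}$.
\end{enumerate}
\end{theorem}

The bounds involve only the norm of $p$ itself, and no norm of its summands.

\begin{theorem}\label{thm:cubelow}
There are absolute constants $c_0,\varepsilon_0>0$ with the following property. For all integers $w,d\geq6$ there are two cliques of size at most $w$ and a sparse polynomial $f$ of degree at most $d$, with $0\leq f\leq\frac12$ on the cube, such that for every $0<\varepsilon\leq\varepsilon_0$ the polynomial $f+\varepsilon$ has no sparse decomposition of degree $c_0\,wd/\sqrt\varepsilon$.
\end{theorem}

Degree $r$ in each variable implies total degree at most $wr$. Both parts of Theorem \ref{thm:cube} are therefore optimal up to an absolute factor.

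\paragraph{Discussion.}
Let $\mathrm{lb}(f,R)$ be the supremum of those $\lambda$ for which $f-\lambda$ has a sparse certificate of total degree at most $R$ on the cube. For either type of certificate, the two theorems give the worst-case error.

\begin{proposition}
Let $w,d\geq6$ and $R\geq Cwd$. The supremum of $(f_{\min}-\mathrm{lb}(f,R))/(f_{\max}-f_{\min})$ over all dimensions, all systems of cliques of size at most $w$, and all nonconstant sparse $f$ of degree at most $d$, lies between two positive absolute multiples of $(wd/R)^2$.
\end{proposition}
\begin{proof}
Normalize $f_{\min}=0$ and $f_{\max}=1$, and apply Theorem \ref{thm:cube}(b) to $f+\varepsilon$ with $\varepsilon=2(800wd/R)^2\leq1$. For the lower bound, take $\varepsilon=(c_0wd/R)^2$ in Theorem \ref{thm:cubelow}.
\end{proof}

Relative accuracy $\varepsilon$ is thus reached by a semidefinite program with at most $\ell(w+1)$ blocks, each of size at most $(e(1+R/w))^w\leq(Cd/\sqrt\varepsilon)^w$. The optimal dense bound of \cite{Opt} leads to blocks of size of order $\varepsilon^{-n/4}$. The sparse blocks are asymptotically smaller as soon as $n>2w$. The comparison in \cite{KMR}, made against the older dense bound of \cite{LS}, required $n>w(w+3)$.

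\subsubsection{Sparse Putinar-type representations on general domains}

Assume that $S\neq\emptyset$ and $\bar k\geq1$, and that
\begin{equation}\label{eq:norm}
\|g_i\|\leq1,\qquad\deg g_i\leq\gamma\qquad(1\leq i\leq\bar k)
\end{equation}
for an integer $\gamma\geq1$. By the \L ojasiewicz inequality, there are $\lojC,\lojL\geq1$ with
\begin{equation}\label{eq:loj}
\dist_\infty(x,S)^{\lojL}\leq\lojC\,G(x)\quad\text{on }[-1,1]^n,\qquad G=\max(0,-g_1,\dots,-g_{\bar k}).
\end{equation}
The Euclidean form of this inequality implies \eqref{eq:loj} with the same constants.

\begin{theorem}\label{thm:gen}
There is an absolute constant $C_0$ with the following property. Assume \eqref{eq:norm} and \eqref{eq:loj}. Let $p$ be a sparse polynomial of degree at most $d$, with $d\geq1$, and suppose that $p\geq\varepsilon>0$ on $S$. Then
\[p\in\Q_{R,J_1}(\mathbf g_{K_1}\cup\mathbf b_{J_1})+\dots+\Q_{R,J_\ell}(\mathbf g_{K_\ell}\cup\mathbf b_{J_\ell})\]
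whenever
\[R\geq\gamma^2\,\lojC\,\big(w+\log(2w)\log(2\bar k)\big)\Big(\frac{C_0\,d^2\|p\|}{\varepsilon}\Big)^{\lojL}.\]
\end{theorem}

Under the Archimedean assumption of \cite{KMR}, we have $1-\sum_{i\in J_j}x_i^2\in\Q_{R_0,J_j}(\mathbf g_{K_j})$ for some $R_0$ and all $j$. The generators $\mathbf b_{J_j}$ can then be dropped at the price of adding $R_0$ to $R$.

\begin{theorem}\label{thm:genlow}
There are absolute constants $c_0,\varepsilon_0>0$ with the following property. Let $\lojL\geq1$, $d\geq2$ and $\bar k\geq w\geq22$ be integers, and let $\lojC\geq128^{\lojL}$. There exist cliques of size at most $w$, at most $\bar k$ constraints satisfying \eqref{eq:norm} with $\gamma=\lojL+4$ and \eqref{eq:loj}, and a sparse polynomial $f$ of degree at most $d$ with $\|f\|\leq\frac12$ and $f\geq0$ on $S$, such that for every $0<\varepsilon\leq\varepsilon_0$ the polynomial $f+\varepsilon$ has no sparse decomposition of degree
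\[\lojC\,\big(w+\log w\log\bar k\big)\Big(\frac{c_0\,d^2}{\varepsilon}\Big)^{\lojL}.\]
\end{theorem}

\paragraph{Discussion.}
In the range of Theorem \ref{thm:genlow}, the two bounds differ by a factor of at most $C^{\lojL}$. We do not claim that the factor $\gamma^2$ is optimal. The term $\log w\log\bar k$ has the following origin. Suppose that two neighbouring cliques must agree on which of two sets, at distance $\delta$ from each other, contains their common variables. A relaxation of degree $R$ can let them disagree with probability about $\exp(-CR\delta/\log w)$, and these errors add up along a chain of cliques.

\begin{remark}
Condition \eqref{eq:loj} concerns the whole set $S$. Theorem 4 in the March 2023 version of \cite{KMR} is stated with the exponents of the separate sets $S_j$ instead. Those exponents cannot suffice. Let $k\geq3$ be odd, and take the cliques $\{x,y\}$ and $\{x,z\}$ with the constraints
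\[x\geq y^k,\quad x^2+y^2\leq1\qquad\text{and}\qquad z^k\geq x,\quad x^2+z^2\leq1.\]
In each clique the active gradients are linearly independent, so both local exponents equal $1$ \cite{BM}. We have $z-y+\varepsilon\geq\varepsilon$ on $S$. A sparse decomposition of this polynomial has the form $(h(x)-y)+(z+\varepsilon-h(x))$, which forces $s\leq h(s^k)\leq s+\varepsilon$ for $|s|\leq\frac12$. For small $\varepsilon$, it follows that $|h|\leq1$ on $[-2^{-k},2^{-k}]$ and $h((2\varepsilon)^k)-h(0)\geq\varepsilon$. Bernstein's inequality gives $\deg h\geq c_k\varepsilon^{1-k}$ with $c_k>0$, and $k$ is arbitrary.
\end{remark}

\paragraph{Organization of the paper.}
Section \ref{sec:kernels} studies the two kernels. Section \ref{sec:approx} contains the splitting lemma and the approximation results behind the lower bounds. Section \ref{sec:proofs} proves the four theorems.

\section{Two sparse kernels}\label{sec:kernels}

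We rely on two classical results. The first is the Markov--Luk\'acs theorem, in the following form. A univariate polynomial $h\geq0$ on $[a,b]$ can be written as
\begin{equation}\label{eq:ML}
h(t)=(t-a)\sigma_1(t)+(b-t)\sigma_2(t),\qquad\sigma_1,\sigma_2\text{ SOS of degree at most }\deg h.
\end{equation}
(For even degree, multiply the usual representation by $1=((t-a)+(b-t))/(b-a)$.)

The second is due to Bernstein \cite[Theorems 6.2.4 and 11.1.2]{Boas}. An entire function $F$ of exponential type $\tau$ with $|F|\leq1$ on $\R$ satisfies $|F'|\leq\tau$ on $\R$, and $|F(t)|\leq e^{\tau|\operatorname{Im}t|}$ on $\mathbb C$. For $f\in\Trig_d$ and $\theta,\xi\in\R^n$, the function $t\mapsto f(\theta+t\xi)$ has type at most $d|\xi|_\infty$. Hence
\begin{equation}\label{eq:bern}
|f(\theta+\xi)-f(\theta)|\leq d|\xi|_\infty\|f\|,\qquad|f(\theta+\ii\xi)|\leq e^{d|\xi|_\infty}\|f\|.
\end{equation}

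As a consequence, if $\deg p\leq d$ and $x\in[-1,1]^n$, then
\begin{equation}\label{eq:markov}
|p(y)-p(x)|\leq8d^2|y-x|_\infty\|p\|\qquad\text{if }|y-x|_\infty\leq\tfrac1{2d^2}\text{ or }y\in[-1,1]^n.
\end{equation}
Indeed, a complex number $z=\cos(\theta+\ii\xi)$ within $1/(2d^2)$ of $[-1,1]$ has $\cosh\xi=(|z-1|+|z+1|)/2\leq1+1/(2d^2)$, so $|\xi|\leq1/d$. By \eqref{eq:bern}, $|p-p(x)|\leq(e+1)\|p\|$ on the polydisc of radius $1/(2d^2)$ about $x$. The Schwarz lemma gives the first case. For more distant points of the cube the bound is trivial.

We also use, without further mention, that a convex cone in a finite-dimensional space is stable under integration against positive measures.

\subsection{The Jackson kernel in high dimension}

For even $r$, let $\nu_r$ be the probability density on $\T$ proportional to
\[\Big(\sum_{|k|\leq r/2}a_ke^{\ii k\tau}\Big)^2,\qquad a_k=\cos\frac{\pi k}{r+2}.\]
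This is the Jackson kernel of \cite{LS,KMR}. Since $a_{k-1}+a_{k+1}=2a_k\cos\frac\pi{r+2}$ and $a_{\pm(r/2+1)}=0$, the mean of $\cos\tau$ under $\nu_r$ is $\cos\frac\pi{r+2}$. From $\tau^2\leq\frac{\pi^2}2(1-\cos\tau)$ we obtain
\begin{equation}\label{eq:var}
\int_\T\tau^2\nu_r(\tau)\,\mathrm d\tau\leq\frac{\pi^4}{4(r+2)^2}\leq\frac{25}{(r+2)^2}.
\end{equation}
Let $\KJ_r$ be convolution on $\T^n$ with $\prod_i\nu_r(\theta_i)$. Estimating $\KJ_r-I$ one coordinate at a time loses a factor $n$. The next lemma avoids this loss. Its first step, a Markov-type inequality in a noise parameter, is a familiar device on the Hamming cube; see \cite{EI}.

\begin{lemma}\label{lem:jackson}
In every dimension $n$, we have $\|\KJ_r-I\|\leq\exp\big(2200\,d^2/(r+2)^2\big)-1$ on $\Trig_d$.
\end{lemma}
\begin{proof}
Put $A_{i,\tau}f(\theta)=\frac12\big(f(\theta+\tau e_i)+f(\theta-\tau e_i)\big)-f(\theta)$, where $e_i$ is the $i$-th basis vector. We first show that, on $\Trig_d$,
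\begin{equation}\label{eq:sumA}
\Big\|\sum_{i\in B}A_{i,\tau}\Big\|\leq11(\tau d)^2\qquad\text{for all }\tau>0\text{ and }B\subseteq\{1,\dots,n\}.
\end{equation}
Fix $\theta$ and $f\in\Trig_d$ with $\|f\|\leq1$, and consider the polynomial
\[F(s)=\Big(\prod_{i\in B}(I+sA_{i,\tau})f\Big)(\theta).\]
We must bound $F'(0)$. For $s\in[0,1]$ each factor is an average of translations, so $|F(s)|\leq1$.

For complex $s\neq0$, let $\varrho=\tau\sqrt{1+2|s|}$, so that $\sum_{k\geq1}(\tau/\varrho)^{2k}=1/(2|s|)$. Then $1+2\operatorname{Re}\sum_{k\geq1}s(\tau/z)^{2k}$ is a probability density on the circle $|z|=\varrho$. Its odd moments vanish, and $\E z^{2k}=s\tau^{2k}$ for $k\geq1$. By Taylor expansion, $(I+sA_{i,\tau})f(\theta)=\E f(\theta+ze_i)$. Using independent copies of $z$ in the coordinates of $B$, together with \eqref{eq:bern}, we get
\[|F(s)|\leq\exp\big(\tau d\sqrt{1+2|s|}\big).\]

If $\tau d<1$, Cauchy's estimate on the circle $1+2|s|=4/(\tau d)^2$ gives $|F'(0)|\leq\frac23e^2(\tau d)^2$. If $\tau d\geq1$, put $\lambda=\sqrt{5.8}\,\tau d$. The function $F(\sin^2\zeta)$ is bounded by $1$ on $\R$. Since $1+2\cosh^21<5.8$, it is bounded by $e^\lambda$ on the strip $|\operatorname{Im}\zeta|\leq1$. The three lines theorem improves this to $e^{\lambda|\operatorname{Im}\zeta|}$. The coefficient of $\zeta^2$ is $F'(0)$, so Cauchy's estimate on $|\zeta|=2/\lambda\leq 1$ gives $|F'(0)|\leq e^2\lambda^2/4\leq11(\tau d)^2$. This proves \eqref{eq:sumA}.

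Now let $A_i=\int A_{i,\tau}\nu_r(\tau)\,\mathrm d\tau$. These operators commute, and $\KJ_r=\prod_i(I+A_i)$. Complex numbers satisfy $\sum_i|u_i|\leq4\max_B|\sum_{i\in B}u_i|$. Applying this to $u_i=A_if(\theta)$, and using \eqref{eq:var} and \eqref{eq:sumA}, we find
\[\Big\|\sum_iz_iA_i\Big\|\leq\frac{2\cdot4\cdot11\cdot25\,d^2}{(r+2)^2}\qquad\text{for all }z_i\in\mathbb C\text{ with }|z_i|\leq2.\]
Take $z_i=2e^{\ii\varphi_i}$, where the $\varphi_i$ are independent with density $1+\cos\varphi$. Then $\E z_i=1$ and $\E z_i^k=0$ for $k\geq2$. Hence $\KJ_r=\E\exp(\sum_iz_iA_i)$, and the lemma follows.
\end{proof}

\subsection{A kernel with small tails}

For odd $N$, the quotient $T_N(s)/(Ns)$ is an even polynomial. Let $E_N(s)$ be its square. From $|T_N(\sin\alpha)|=|\sin N\alpha|$ we get, for $|s|\leq1$,
\begin{equation}\label{eq:needle}
0\leq E_N(s)\leq\min\big(1,(Ns)^{-2}\big),\qquad E_N(s)\geq0.9\quad\text{if }N|s|\leq\tfrac12.
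\end{equation}
The next proof starts from the classical construction of bump functions by repeated averaging \cite[\S1.3]{Hor}.

\begin{lemma}\label{lem:local}
Let $w,\Lambda\geq1$ be integers and $0<\beta\leq\frac14$. There is a real trigonometric polynomial $\psi$ on $\T^w$, of degree at most $C(w+\Lambda\log2w)/\beta$, such that $\nu=\psi^2$ is a probability density and
\begin{equation}\label{eq:tail}
\int_{|\xi|_\infty>\beta}|\xi|_\infty^2\,\nu(\xi)\,\mathrm d\xi\leq2^{-\Lambda}\beta^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $m=\Lambda+\lceil C_1\log2w\rceil$, with a large absolute constant $C_1$. Put $H=\log(1+w)$ and
\[a_j=\frac{\beta}{2H(j+m/w)}\qquad(1\leq j\leq m).\]
Comparison with an integral gives $\sum_ja_j\leq\beta/2$. Let $\varphi$ be the density on $\T$ of a sum of independent centred uniform variables with half-widths $\beta/4,\beta/4,a_1,\dots,a_m$. It is supported in $[-\beta,\beta]$. With $\sinc u=(\sin u)/u$, its Fourier coefficients are
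\[\hat\varphi(k)=\sinc^2(\beta k/4)\prod_j\sinc(a_jk).\]
By the support condition, $\hat\varphi(k)\geq\cos1$ for $|k|\leq1/\beta$. Thus $\|\varphi\|_2^2\geq1/(4\beta)$.

Give $k\in\mathbb Z$ the probability $\hat\varphi(k)^2/\|\varphi\|_2^2$, and set
\[X(k)=\max\Big(0,\frac{\beta|k|}{4H}-\frac mw\Big).\]
If $j\leq X(k)$, then $a_j|k|\geq2$, so $|\sinc(a_jk)|\leq\frac12$. The probability of $k$ is therefore at most $C\beta(1+\beta|k|)^{-4}4^{-\min(X(k),m)}$. Using $2^X\leq1+X2^X$ and $X\leq\beta|k|/(4H)$, we obtain
\[\Prob(X>m)\leq C4^{-m},\qquad\E\big[2^X1_{X\leq m}\big]\leq1+C_2/H,\]
with $C_2$ absolute. For independent $k_1,\dots,k_w$, Markov's inequality now gives
\[\Prob\Big(\sum_iX(k_i)>m+\frac{2C_2w}H\Big)\leq Cw4^{-m}+2^{-m-2C_2w/H}e^{C_2w/H}\leq Cw2^{-m}.\]
Outside this event, $\sum_i|k_i|\leq D:=8(mH+C_2w)/\beta$. Since $\log^22w\leq Cw$, we have $D\leq C(w+\Lambda\log2w)/\beta$.

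Let $\psi_0$ be the part of the Fourier series of $\Psi(\xi)=\prod_{i}\big(\varphi(\xi_i)/\|\varphi\|_2\big)$ with $|k|_1\leq D$. By Parseval's identity, $\|\Psi-\psi_0\|_2^2\leq Cw2^{-m}$. So $\psi_0^2$ has mass at most $Cw2^{-m}$ outside the box $|\xi|_\infty\leq\beta$. For $C_1$ large, it has mass at least $\frac12$ inside the box.

Choose an odd $N\in[1/(2\beta),1/\beta]$, and put $s(\xi)^2=\frac1w\sum_i\sin^2(\xi_i/2)$. Then $E_N(s(\xi))$ is the square of a real trigonometric polynomial of degree less than $N$. By \eqref{eq:needle}, it is at least $0.9$ on the box. Since $|\xi|_\infty^2\leq\pi^2w\,s(\xi)^2$, it also satisfies $|\xi|_\infty^2E_N(s(\xi))\leq4\pi^2w\beta^2$ everywhere. Take $\nu$ proportional to $\psi_0^2E_N(s)$. The integral in \eqref{eq:tail} is then at most $Cw^22^{-m}\beta^2$, with $C$ independent of $C_1$. A large $C_1$ completes the proof.
\end{proof}

The density $\nu$ is not a product. To use it on all cliques at once, we choose a colouring $\chi\colon\{1,\dots,n\}\to\{1,\dots,w\}$ that is injective on each clique. The usual greedy colouring works: the variables of $J_j$ that are already coloured lie in one earlier clique, so their colours are distinct, and the others can be given unused colours. Define
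\begin{equation}\label{eq:K}
\K f(\theta)=\int_{\T^w}f(\theta-\xi_\chi)\,\nu(\xi)\,\mathrm d\xi,\qquad\xi_\chi=(\xi_{\chi(1)},\dots,\xi_{\chi(n)}).
\end{equation}
This is a Fourier multiplier. The mean of $|\xi|_\infty$ is at most $2\beta$ by \eqref{eq:tail}, so \eqref{eq:bern} gives
\begin{equation}\label{eq:Kclose}
\|\K-I\|\leq2\beta d\quad\text{on }\Trig_d.
\end{equation}
If $f$ depends only on a clique $J$, then
\begin{equation}\label{eq:Klocal}
\K f(\theta)=\int_{\T^J}f(\omega)\,\nu_J(\theta_J-\omega)\,\mathrm d\omega,
\end{equation}
where $\nu_J$ is the marginal of $\nu$ on the colours of $J$. As an integral of squares, $\nu_J$ belongs to $\Sq_{2\deg\psi,J}$. So does $\K f$ if $f\geq0$.

\section{Sparse approximation theory}\label{sec:approx}

\subsection{Splitting}

The first lemma is the partial minimization of \cite{GNS}, without the subsequent polynomial approximation.

\begin{lemma}\label{lem:split}
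A sparse continuous function $F\geq0$ on $\T^n$ is a sum $\sum_jh_j(\theta_{J_j})$ of continuous functions $h_j\geq0$.
\end{lemma}
\begin{proof}
Write $F=\sum_jF_j(\theta_{J_j})$ and argue by induction on $\ell$, the case $\ell=1$ being trivial. Let $V$ be the minimum of $F_\ell$ over the variables that lie in no earlier clique, and put $h_\ell=F_\ell-V\geq0$. Then $F-h_\ell$ is the minimum of $F$ over the same variables, so it is nonnegative. It is sparse for $J_1,\dots,J_{\ell-1}$, because $V$ is continuous and depends on a single earlier clique.
\end{proof}

\begin{proposition}\label{prop:torus}
Let $d\geq 1$, let $f\in\Trig_d$ be real and sparse with $f\geq\varepsilon>0$, and let $r\geq100d\sqrt{\|f\|/\varepsilon}$. Then $f$ is a sum of squares of real trigonometric polynomials, each depending on one clique and having degree at most $r/2$ in each variable.
\end{proposition}
\begin{proof}
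Let $r'$ be the largest even integer not exceeding $r$. By Lemma \ref{lem:jackson},
\[\|\KJ_{r'}-I\|\leq e^{0.22\,\varepsilon/\|f\|}-1\leq\frac{\varepsilon}{2\|f\|}\leq\frac12\quad\text{on }\Trig_d.\]
The Neumann series shows that $F=(\KJ_{r'})^{-1}f$ exists in $\Trig_d$ and satisfies $\|F-f\|\leq\varepsilon$. It is real, and therefore nonnegative. It has the same frequencies as $f$, so it is sparse. Write $F=\sum_jh_j$ as in Lemma \ref{lem:split}. Then
\[f(\theta)=\sum_j\int_{\T^{J_j}}h_j(\omega)\prod_{i\in J_j}\nu_{r'}(\theta_i-\omega_i)\,\mathrm d\omega,\]
and each integrand is a square of the required kind.
\end{proof}

We record the case of a single clique $J$. If $u$ is a real trigonometric polynomial in $\theta_J$ of degree at most $\gamma$, and $\|u\|\leq b$, then
\begin{equation}\label{eq:bounded}
2b\pm u\in\Sq_{Cw\gamma,J}.
\end{equation}

\subsection{Measures with matching moments}

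The lower bounds rest on weak duality.

\begin{lemma}\label{lem:dual}
Let $\mu_j$ be probability measures on $S_j$. Suppose that, for all $j,k$, every monomial of degree at most $R$ in $x_{J_j\cap J_k}$ has the same integral under $\mu_j$ and $\mu_k$. Let $p=\sum_jp_j$, with $p_j\in\R[x_{J_j}]$ of degree at most $R$. If $\sum_j\int p_j\,\mathrm d\mu_j<0$, then $p$ has no sparse decomposition of degree $R$.
\end{lemma}
\begin{proof}
The $\mu_j$ define a single linear functional on the sparse polynomials of degree at most $R$. It is negative at $p$ and nonnegative at every term of a sparse decomposition.
\end{proof}

We call the value of this functional the \emph{pseudo-mean}.

The factor $w$ comes from the next construction. It combines random parity systems, as used by Grigoriev \cite{Gri} and Schoenebeck \cite{Scho}, with the composition of dual witnesses used in the study of approximate degree \cite{She}.

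\begin{lemma}\label{lem:code}
Let $m\geq2$ be even. There are multilinear monomials $b_1,\dots,b_m$ of degree at most $3$ in $z\in\R^{m/2}$, and signed monomials $b_i'=\pm b_i$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For all sign vectors $z,z'$, we have $b_i(z)\neq b_i'(z')$ for at least $m/10$ indices $i$.
\item Let $y_{+1},y_{-1}\in[-1,1]$ be distinct, and put $\alpha=|\arcsin y_{+1}-\arcsin y_{-1}|$. There is a probability measure $\mu$ on the triples $(x,z,s)\in[-1,1]^m\times\{\pm1\}^{m/2}\times\{\pm1\}^m$ under which, for each $i$,
\[\Prob(s_i=1)\geq\tfrac{49}{50},\qquad s_i=1\ \Longrightarrow\ x_i=y_{b_i(z)}.\]
There is a measure $\mu'$ with the same properties for the $b_i'$, and the moments of $x$ under $\mu$ and $\mu'$ agree up to degree $m/(250000\,\alpha)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let each $b_i$ be the product of three independently and uniformly chosen coordinates of $z$, with squares deleted. A product of $k$ given $b_i$ is constant on sign vectors only if the $3k$ chosen coordinates can be matched in equal pairs. There are at most $(3k)^{3k/2}$ matchings, so this has probability at most $(6k/m)^{3k/2}$. Now
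\[\sum_{1\leq k\leq m/10^4}\Big(\frac{em}k\Big)^k\Big(\frac{6k}m\Big)^{3k/2}\leq\sum_{k\geq1}0.4^k<1.\]
We can therefore fix the $b_i$ so that $\prod_{i\in B}b_i(z)$ has mean zero, for a uniform sign vector $z$, whenever $1\leq|B|\leq m/10^4$.

The vectors $(b_i(z))_i$ form a subgroup of $\{\pm1\}^m$ with at most $2^{m/2}$ elements. By the entropy bound, a Hamming ball of radius $m/10$ has at most $2^{0.47m}$ elements. So some $a\in\{\pm1\}^m$ is at distance more than $m/10$ from the subgroup. Setting $b_i'=a_ib_i$ gives (i).

For (ii), put $r=1/(25\alpha)$. By \eqref{eq:bern}, $|h(y_{+1})-h(y_{-1})|\leq\|h\|/25$ for univariate $h$ of degree at most $r$. The Hahn--Banach and Riesz theorems represent this functional by a signed measure $\sigma_+-\sigma_-$ on $[-1,1]$ of total variation at most $1/25$. Testing with $h=1$ shows that $\sigma_+$ and $\sigma_-$ have equal mass, which is at most $1/50$. Let $\mu_{+1}$ and $\mu_{-1}$ be the normalizations of $\delta_{y_{+1}}+\sigma_-$ and $\delta_{y_{-1}}+\sigma_+$. Their $k$-th moments can be written as $A_k\pm B_k$, with $B_k=0$ for $k\leq r$.

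To define $\mu$, draw $z$ uniformly, and then draw the $x_i$ independently from $\mu_{b_i(z)}$. Set $s_i=1$ exactly when $x_i=y_{b_i(z)}$. Define $\mu'$ in the same way from the $b_i'$. Then
\[\int\prod_ix_i^{k_i}\,\mathrm d\mu=\E_z\prod_i\big(A_{k_i}+b_i(z)B_{k_i}\big).\]
If $\sum_ik_i\leq rm/10^4$, at most $m/10^4$ of the $B_{k_i}$ are nonzero, and the expectation equals $\prod_iA_{k_i}$. The same holds for $\mu'$.
\end{proof}

The factor $\log w$ comes from the following extrapolation inequality, which improves as the dimension grows.

\begin{lemma}\label{lem:hole}
Let $q\geq1$ be an integer, $m=7q$, $H=\sum_{k=1}^q1/k$ and $0<\vartheta\leq\frac14$. Put $\mathcal E=\{x\in[-1,1]^m:\max_ix_i\geq\vartheta\}$. Every polynomial $h$ in $m$ variables satisfies
\[|h(0)|\leq\exp\Big(\frac{8\vartheta\deg h}H\Big)\max_{\mathcal E}|h|.\]
\end{lemma}
\begin{proof}
We construct a rational map that sends the unit circle into $\mathcal E$ and the origin to the origin. Put $\lambda=2\vartheta/H$ and $a=e^{-4\lambda}$. For $\zeta=e^{\ii\varphi}$ and $v=\zeta^{q+1}$, define real functions by
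\[X_j+\ii Y_j=\lambda\sum_{k=1}^q\frac{e^{\ii k(\varphi-2\pi j/m)}}k,\qquad Z=\operatorname{Im}\frac{1+av}{1-av},\qquad u_j=X_j-Y_jZ\qquad(1\leq j\leq m).\]
We have $|X_j|\leq2\vartheta\leq\frac12$ and $|Z|\leq2a/(1-a^2)\leq1/(4\lambda)$. The classical bound $|\sum_{k\leq q}\sin(ks)/k|\leq\int_0^\pi\sinc<2$ of \cite{Gro} gives $|Y_j|\leq2\lambda$. Hence $|u_j|\leq1$.

Since $2\pi/m<1/q$, each of the intervals $[0,1/q]$ and $[-1/q,0]$ contains some $\varphi-2\pi j/m$ modulo $2\pi$. For both indices $X_j\geq2\vartheta\cos1\geq\vartheta$. For the first $Y_j\geq0$, and for the second $Y_j\leq0$. One of the two therefore has $u_j\geq\vartheta$, so $u=(u_1,\dots,u_m)\in\mathcal E$.

The functions $X_j$ and $Y_j$ extend to Laurent polynomials in $\zeta$, with poles of order at most $q$ at $0$. The function $Z$ extends to
\[Z=\frac1{2\ii}\Big(\frac{1+av}{1-av}-\frac{v+a}{v-a}\Big)=-\ii+O(\zeta^{q+1}).\]
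Thus $u_j=(X_j+\ii Y_j)-Y_j(Z+\ii)$ is regular at $0$ and vanishes there. Its poles in the closed unit disc are simple and lie at $v=a$. Consequently
\[\Big(\frac{v-a}{1-av}\Big)^{\deg h}h(u(\zeta))\]
is holomorphic on the closed disc. The first factor has modulus $1$ on the circle, so the maximum principle gives $a^{\deg h}|h(0)|\leq\max_{\mathcal E}|h|$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:cube}}\label{sec:proofcube}

\begin{proof}[Proof of part (a)]
Every real trigonometric polynomial in $\theta_J$ can be written as $u=\sum_{A\subseteq J}u_A(x)\prod_{i\in A}\sin\theta_i$, where $x_i=\cos\theta_i$ and $u_A\in\R[x_J]$. The average of $u^2$ over all sign changes $\theta_i\mapsto\pm\theta_i$ is
\begin{equation}\label{eq:average}
\sum_{A\subseteq J}u_A(x)^2\prod_{i\in A}(1-x_i^2).
\end{equation}
The degree of each term is at most twice that of $u$, both in total and in each variable. Now apply Proposition \ref{prop:torus} to $p$ and average. This leaves $p$ unchanged and gives the required representation.
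\end{proof}

For part (b) we apply part (a) on a slightly larger cube, an idea of Baldi and Slot \cite{BS}. The products of constraints are then removed by the following lemma. Let $\mathcal M_D(\lambda)$ be the quadratic module in $\R[u_1,\dots,u_m]$ generated by the $2m$ polynomials $\lambda\pm u_i$, truncated at degree $D$.

\begin{lemma}\label{lem:product}
For $0<\eta\leq1$, we have $\prod_{i=1}^m(1+\eta-u_i)\in\mathcal M_{66m/\sqrt\eta}(1)$.
\end{lemma}
\begin{proof}
We begin with two factors. Let $N$ be the least even integer with $N^2\geq3/\eta$, and put
\[\sigma(u)=1-u+\tfrac\eta3\big(1+T_N(u)\big).\]
We have $T_N\geq-1$ on $\R$, and $T_N(u)\geq1+N^2(u-1)$ for $u\geq1$. So $\sigma\geq0$ on $\R$, and $\sigma$ is SOS. With $U=T_N(u)$ and $V=T_N(v)$, we have $1+\eta-u=\sigma(u)+\frac\eta3(2-U)$, and therefore
\begin{multline*}
(1+\eta-u)(1+\eta-v)=\sigma(u)(1+\eta-v)+\tfrac\eta3\sigma(v)(2-U)\\
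+\tfrac{\eta^2}{18}\big[(2-U-V)^2+(2-U^2)+(2-V^2)\big].
\end{multline*}
Each term is an SOS times a univariate polynomial that is nonnegative on $[-1,1]$. By \eqref{eq:ML}, the product lies in $\mathcal M_{2N+1}(1)$, and $2N+1\leq9/\sqrt\eta$. Rescaling gives, for $1\leq\lambda<\lambda'\leq2$, all $i,j$ and all signs,
\begin{equation}\label{eq:two}
(\lambda'\pm u_i)(\lambda'\pm u_j)\in\mathcal M_{13/\sqrt{\lambda'-\lambda}}(\lambda).
\end{equation}

We now multiply along a binary tree. Put $\lambda_k=1+2^{-k}\eta$. A product of two elements of $\mathcal M_D(\lambda_k)$ is a sum of SOS multiples of products of at most two generators. By \eqref{eq:two}, it lies in $\mathcal M_{D'}(\lambda_{k+1})$ with $D'=2D+13\cdot2^{(k+1)/2}/\sqrt\eta$. By induction, a product of at most $2^k$ factors $\lambda_0-u_i$ lies in $\mathcal M_{D_k}(\lambda_k)\subseteq\mathcal M_{D_k}(1)$, where
\[D_k=2^k\Big(1+\frac{13}{\sqrt\eta}\sum_{j=1}^k2^{-j/2}\Big)\leq\frac{33\cdot2^k}{\sqrt\eta}.\]
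Choose $k$ with $m\leq2^k<2m$.
\end{proof}

\begin{proof}[Proof of part (b)]
Put $\kappa=\|p\|/\varepsilon\geq1$, $\eta=1/(16d^2\kappa)$ and $\rho=1+\eta$. By \eqref{eq:markov}, the polynomial $p(\rho x)$ is within $\varepsilon/2$ of $p$ on the cube. So it is at least $\varepsilon/2$ there, and its norm is at most $\frac32\|p\|$. Apply part (a) to it with $r=174d\sqrt\kappa$, and replace $x$ by $x/\rho$. This writes $p$ as a sum of terms
\[\sigma\prod_{i\in A}(\rho-x_i)(\rho+x_i),\qquad A\subseteq J_j,\quad\sigma\text{ SOS in }\R[x_{J_j}],\quad\deg\sigma\leq wr.\]
Apply Lemma \ref{lem:product} to the product of the at most $2w$ linear factors, and then use
\begin{equation}\label{eq:linear}
1\pm x_i=\tfrac12(1\pm x_i)^2+\tfrac12(1-x_i^2).
\end{equation}
The resulting degree is at most $wr+132w/\sqrt\eta+1\leq703\,wd\sqrt\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cubelow}}

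Let $m=2\lfloor(w-1)/5\rfloor$. Let $N$ be the largest odd integer with $\max(2N+1,N+5)\leq d$, so that $N\geq d/8$. The cliques are $(t,x,z,s)$ and $(t,x,z',s')$, where $t$ is a single variable and the blocks have the sizes given in Lemma \ref{lem:code}. Each clique has $1+5m/2\leq w$ variables. With $u_i=T_N(x_i)$, define
\[16f=\frac{19}{10}t^2+\frac1m\sum_{i=1}^m\Big[\frac{1+s_i}2\big(u_i^2-2t\,b_i(z)u_i\big)+\frac{1+s_i'}2\big(u_i^2-2t\,b_i'(z')u_i\big)\Big].\]
Then $f$ is sparse, $\deg f\leq d$, and $\|f\|\leq\frac12$.

Since $f$ is affine in each coordinate of $z$ and $z'$, it suffices to check $f\geq0$ when these are sign vectors. Each of the two terms in the square bracket is then at least $-t^2$. If $b_i(z)\neq b_i'(z')$, one of the two is nonnegative. By Lemma \ref{lem:code}(i), the average over $i$ is at least $-\frac{19}{10}t^2$. Hence $f\geq0$.

Put $t_0=20\sqrt\varepsilon$, which is at most $1$ for small $\varepsilon_0$. Label the two points $\pm\sin(\frac1N\arcsin t_0)$ as $y_{\pm1}$ so that $T_N(y_{\pm1})=\pm t_0$. In Lemma \ref{lem:code}(ii) we then have $\alpha\leq\pi t_0/N$. Use the measures $\mu$ and $\mu'$ of that lemma on the two cliques, with $t$ fixed at $t_0$. Their common moments agree up to degree
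\[R=\frac{mN}{250000\,\pi t_0},\]
which is at least an absolute multiple of $wd/\sqrt\varepsilon$. In particular, $R\geq d$ if $\varepsilon_0$ is small.

Under $\mu$, the first term in the bracket equals $-t_0^2$ if $s_i=1$, and $0$ otherwise. The same holds for the second term under $\mu'$. The pseudo-mean of $f+\varepsilon$ is therefore at most
\[\frac1{16}\Big(\frac{19}{10}-2\cdot\frac{49}{50}\Big)t_0^2+\varepsilon=-\frac\varepsilon2.\]
Lemma \ref{lem:dual} completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:gen}}

\emph{Overview.} As in the dense case \cite{BM,HVZ}, the \L ojasiewicz inequality gives a penalty that makes $p$ positive on the whole cube. Our penalty need not be a polynomial, because the operator $\K$ of \eqref{eq:K} is applied to it afterwards. The main step is to certify that each smoothed penalty term is exponentially small where its constraint holds. The $\bar k$ errors can then be added at a logarithmic cost.

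\begin{lemma}\label{lem:penalty}
Let $0<\delta\leq1$ and $\phi(t)=\max(0,-t-\delta)$. Let $\K$ be the operator \eqref{eq:K} with parameters $\Lambda$ and $\beta=\delta/(24\gamma)$. Let $J$ be a clique, and let $g$ be a real trigonometric polynomial in $\theta_J$ with $\deg g\leq\gamma$ and $\|g\|\leq2$. Then
\[2^{1-\Lambda}\delta-\K(\phi\circ g)\in\Sq_{R_1,J}+g\,\Sq_{R_1,J},\qquad R_1=C\gamma(w+\Lambda\log2w)/\delta.\]
\end{lemma}
\begin{proof}
Choose an odd $N\in[16/\delta,24/\delta]$, and put
\[W(t)=\sum_{k\leq\Lambda}\binom{2\Lambda}kE_N(t/8)^k\big(1-E_N(t/8)\big)^{2\Lambda-k},\qquad\Phi(t)=\frac{t^2W(t)}\delta.\]
For $|t|\leq8$, $W(t)$ is the probability that a binomial variable with mean $2\Lambda E_N(t/8)$ is at most $\Lambda$. If $\delta\leq|t|\leq8$, this mean is at most $\Lambda/2$ by \eqref{eq:needle}, so $W(t)\geq\frac12$. If $|t|\leq\delta/6$, then \eqref{eq:needle} gives $W(t)\leq4^\Lambda10^{-\Lambda}$. Therefore $\deg\Phi\leq C\Lambda/\delta$, and
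\begin{equation}\label{eq:Phi}
\max(0,|t|-\delta)\leq\Phi(t)\leq t^2/\delta\quad(|t|\leq8),\qquad\Phi(t)\leq2^{-\Lambda}\delta\quad(|t|\leq\delta/6).
\end{equation}
We compare both $\K(\phi\circ g)$ and the constant $2^{1-\Lambda}\delta$ with
\[M(\theta)=\int_{\T^J}\Phi\big(g(\theta)-g(\omega)\big)\nu_J(\theta_J-\omega)\,\mathrm d\omega=\int_{\T^w}\Phi\big(g(\theta)-g(\theta-\xi_\chi)\big)\nu(\xi)\,\mathrm d\xi.\]

First fix $\omega$. By \eqref{eq:Phi}, the polynomial $t\mapsto\Phi(t-g(\omega))-\phi(g(\omega))$ is nonnegative on $[0,4]$. By \eqref{eq:ML}, it equals $t\sigma_1(t)+(4-t)\sigma_2(t)$. Substitute $t=g(\theta)$, and note that $4-g\in\Sq_{Cw\gamma,J}$ by \eqref{eq:bounded}. Multiplying by $\nu_J(\theta_J-\omega)$ and integrating, we obtain from \eqref{eq:Klocal} that
\begin{equation}\label{eq:Mfirst}
M-\K(\phi\circ g)\in\Sq_{R_1,J}+g\,\Sq_{R_1,J}.
\end{equation}

Next fix $\xi\neq0$, and let $u(\theta)=g(\theta)-g(\theta-\xi_\chi)$. By \eqref{eq:bern}, $\|u\|\leq b:=\min(4,2\gamma|\xi|_\infty)$. Let $\Phi^*(\xi)$ be the maximum of $\Phi$ on $[-2b,2b]$. Apply \eqref{eq:ML} to $\Phi^*(\xi)-\Phi$ on this interval, substitute $u$, and use \eqref{eq:bounded}. This gives $\Phi^*(\xi)-\Phi(u)\in\Sq_{R_1,J}$. Integrating in $\xi$,
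\begin{equation}\label{eq:Msecond}
\int\Phi^*\nu-M\in\Sq_{R_1,J}.
\end{equation}

If $|\xi|_\infty\leq\beta$, then $2b\leq\delta/6$, so $\Phi^*(\xi)\leq2^{-\Lambda}\delta$. For all $\xi$ we have $\Phi^*(\xi)\leq16\gamma^2|\xi|_\infty^2/\delta$. By \eqref{eq:tail}, $\int\Phi^*\nu\leq(1+\frac1{36})2^{-\Lambda}\delta$. Adding \eqref{eq:Mfirst} and \eqref{eq:Msecond} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Normalize $\|p\|=1$, so that $\varepsilon\leq1$. Set
\[\delta=\frac1\lojC\Big(\frac\varepsilon{64d^2}\Big)^{\lojL}\leq\frac\varepsilon{64d^2},\qquad\eta=\frac\delta{16\gamma^2},\qquad\rho=1+\eta,\qquad\Lambda=\lceil\log_2(2\bar k)\rceil,\]
and take $\phi$, $\K$ and $R_1$ from Lemma \ref{lem:penalty}. Put $\tilde p(x)=p(\rho x)$ and $\tilde g_i(x)=g_i(\rho x)+\eta$. By \eqref{eq:markov},
\[\|\tilde p-p\|\leq\varepsilon/64,\qquad\|\tilde g_i-g_i\|\leq\delta.\]
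In particular, $\|\tilde p\|\leq2$ and $\|\tilde g_i\|\leq2$. By \eqref{eq:Kclose}, $\|\K-I\|\leq\varepsilon/768$ on $\Trig_d$. So $F=\K^{-1}\tilde p$ exists in $\Trig_d$ and satisfies $\|F-p\|\leq\varepsilon/8$. It is real, and it is sparse because it has the same frequencies as $\tilde p$.

By \eqref{eq:markov} and \eqref{eq:loj}, on the cube we have
\[p\geq\varepsilon-8d^2(\lojC G)^{1/\lojL}=\varepsilon-\frac\varepsilon8\Big(\frac G\delta\Big)^{1/\lojL}\geq\varepsilon-\frac\varepsilon8\Big(1+\frac G\delta\Big).\]
Also $G\leq2\delta+\sum_i\phi(\tilde g_i)$. Hence the sparse continuous function
\[F-\frac\varepsilon2+\frac\varepsilon{8\delta}\sum_{i=1}^{\bar k}\phi\circ\tilde g_i\]
is nonnegative on $\T^n$. Write it as $\sum_jh_j$ by Lemma \ref{lem:split}, and apply $\K$. The result is
\[\tilde p=\frac\varepsilon4+\sum_{j=1}^\ell\K h_j+\frac\varepsilon{8\delta}\sum_{i=1}^{\bar k}\Big(\frac{2\delta}{\bar k}-\K(\phi\circ\tilde g_i)\Big).\]
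By \eqref{eq:Klocal} and Lemma \ref{lem:penalty}, the right-hand side lies in $\sum_j\big(\Sq_{R_1,J_j}+\sum_{i\in K_j}\tilde g_i\,\Sq_{R_1,J_j}\big)$.

Average over sign changes, which fix $\tilde p$ and the $\tilde g_i$, and then replace $x$ by $x/\rho$. By \eqref{eq:average}, this writes $p$ as a sum of terms
\[\sigma\prod_{a\in A}(\rho-x_a)(\rho+x_a)\qquad\text{and}\qquad\sigma\cdot\big(\rho-(1-g_i)\big)\prod_{a\in A}(\rho-x_a)(\rho+x_a),\]
where $A\subseteq J_j$, $i\in K_j$, and $\sigma$ is an SOS in $\R[x_{J_j}]$ of degree at most $R_1$.

Apply Lemma \ref{lem:product}, substituting $\pm x_a$ and $1-g_i$ for its variables. Each product then lies in the quadratic module generated by $1\pm x_a$, $g_i$ and $2-g_i$, with degree at most
\[66\gamma(2w+1)/\sqrt\eta\leq C\gamma^2w/\sqrt\delta.\]
The generators $1\pm x_a$ are handled by \eqref{eq:linear}. Since $1\leq2-g_i\leq3$ on the cube, Theorem \ref{thm:cube}(b) for the single clique $J_j$ gives $2-g_i\in\Q_{Cw\gamma,J_j}(\mathbf b_{J_j})$. The total degree is at most $C\gamma^2(w+\Lambda\log2w)/\delta$, which is the stated bound.
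\end{proof}

\subsection{Proof of Theorem \ref{thm:genlow}}

\emph{Overview.} We describe a class of constraint systems that all satisfy \eqref{eq:loj}. One member has two cliques and yields the term $w$. Another is a long chain and yields the term $\log w\log\bar k$.

\paragraph{The constraints.}
The variables are a \emph{scale} $t$, which belongs to every clique, together with \emph{signals} and \emph{switches}. Put
\[\vartheta(t)=\frac{128^{\lojL}}{\lojC}\Big(\frac{1-t}2\Big)^{\lojL}\in[0,1]\qquad(-1\leq t\leq 1).\]
Each switch $z$ carries the constraint $z^2-1\geq0$, which forces $z=\pm1$. The other constraints are \emph{rules}. A rule has one of the forms ``if $\Omega$, then $x\geq\vartheta(t)$'' and ``if $\Omega$, then $x\leq0$''. Here $x$ is a signal and $\Omega$ is a condition on at most four switches. We identify $\Omega$ with the multilinear extension of its indicator, and encode the two kinds of rule as
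\[\tfrac12\Omega\cdot(x-\vartheta(t))\geq0,\qquad-\tfrac12\Omega\cdot x\geq0.\]
Then \eqref{eq:norm} holds with $\gamma=\lojL+4$.

To check \eqref{eq:loj}, take a point of the cube with violation $G\leq1$. Round each switch to a nearest sign, which moves it by at most $G$. Call a rule active if its condition holds after rounding. For an active rule, $\Omega\geq2^{-4}$ at the original point, so its conclusion holds up to an error of $32G$.
\begin{itemize}
\item If $\vartheta(t)>64G$, no signal is subject to active rules of both kinds. Moving each signal by at most $32G$ gives a point of $S$.
\item Otherwise, replace $t$ by $1$, and replace by $0$ every signal with $|x|\leq32G$. This gives a point of $S$. The scale moves by $\frac1{64}(\lojC\,\vartheta(t))^{1/\lojL}\leq(\lojC G)^{1/\lojL}$.
\end{itemize}
Since $32G\leq(\lojC G)^{1/\lojL}$, this proves \eqref{eq:loj}, and also that $S\neq\emptyset$.

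\paragraph{The objective.}
For each system we shall give an affine function $\Xi$ of the switches, with $\|\Xi\|\leq1$, that is nonnegative at all points of $S$ with $t<1$. Put
\[f=\tfrac14\big(1-T_{d-1}(t)\big)\,\Xi.\]
Then $f$ is sparse, $\deg f\leq d$, $\|f\|\leq\frac12$, and $f\geq0$ on $S$. Given a small $\varepsilon$, let
\[t_0=\cos\frac{2\arcsin(10\sqrt\varepsilon)}{d-1},\qquad\vartheta_0=\vartheta(t_0).\]
We have $1-T_{d-1}(t_0)=200\varepsilon$ and $(1-t_0)/2\leq1000\varepsilon/d^2$. Hence
\begin{equation}\label{eq:theta}
\frac1{\vartheta_0}\geq\lojC\Big(\frac{d^2}{128000\,\varepsilon}\Big)^{\lojL}.
\end{equation}

We shall construct measures on the $S_j$, with $t=t_0$, whose common moments agree up to a degree $R$ and for which $\Xi$ has pseudo-mean at most $-\frac3{100}$. The pseudo-mean of $f+\varepsilon$ is then at most $-\varepsilon/2$. In both systems $R$ is at least an absolute multiple of $1/\vartheta_0$. So for small $\varepsilon_0$ we have $\vartheta_0\leq\frac14$ and $R\geq d$, and Lemma \ref{lem:dual} excludes sparse decompositions of degree $R$.

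\paragraph{Two cliques.}
Let $m=2\lfloor w/14\rfloor$. Take the cliques $(t,x,z,s)$ and $(t,x,z',s')$, with blocks as in Lemma \ref{lem:code}. The $x_i$ are the signals, and the entries of $z,s,z',s'$ are the switches. The rules of the first clique are, for each $i$:
\begin{itemize}
\item if $s_i=1$ and $b_i(z)=1$, then $x_i\geq\vartheta(t)$;
\item if $s_i=1$ and $b_i(z)=-1$, then $x_i\leq0$.
\end{itemize}
The second clique has the same rules with $s_i'$ and $b_i'(z')$. There are $7m\leq w\leq\bar k$ constraints. Let
\[\Xi=\frac1{4m}\sum_{i=1}^m(2-s_i-s_i')-\frac1{20}.\]
At a point of $S$ with $t<1$, every index with $b_i(z)\neq b_i'(z')$ has $s_i=-1$ or $s_i'=-1$. So $\Xi\geq0$ by Lemma \ref{lem:code}(i).

Apply Lemma \ref{lem:code}(ii) with $y_{+1}=\vartheta_0$ and $y_{-1}=0$, so that $\alpha\leq2\vartheta_0$. The two measures obey the rules, and the pseudo-mean of $\Xi$ is at most $\frac1{50}-\frac1{20}=-\frac3{100}$. We may take
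\begin{equation}\label{eq:Rone}
R=\frac m{500000\,\vartheta_0}\geq\frac w{C\vartheta_0}.
\end{equation}

\paragraph{A chain.}
Suppose that $\bar k\geq w^3$. Let $q=\lfloor w/22\rfloor$, $m=7q$ and $\ell=\lfloor\bar k/w\rfloor\geq\sqrt{\bar k}$. The signals form blocks $x^{(1)},\dots,x^{(\ell-1)}$ of $m$ variables each. The $j$-th clique consists of $t$, the blocks $x^{(j-1)}$ and $x^{(j)}$, and switches $z^{(j)}_0,\dots,z^{(j)}_{m-1}$. Blocks that do not exist are omitted, along with their rules. With the convention $z^{(j)}_m=-1$, the rules of the $j$-th clique are, for $1\leq i\leq m$:
\begin{itemize}
\item if $z^{(j)}_{i-1}=1$ and $z^{(j)}_i=-1$, then $x^{(j-1)}_i\geq\vartheta(t)$;
\item if $z^{(j)}_0=-1$, then $x^{(j)}_i\leq0$.
\end{itemize}
The cliques have the running intersection property and at most $3m+1\leq w$ variables. There are at most $3m\ell\leq\bar k$ constraints.

Consider a point of $S$ with $t<1$. If $z_0^{(j+1)}=1$, then some rule of the first kind applies in clique $j+1$. So some $x_i^{(j)}$ is positive, which forces $z_0^{(j)}=1$. Thus
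\[\Xi=\tfrac12\big(z_0^{(1)}-z_0^{(\ell)}\big)\]
is nonnegative at such points.

Take $\mathcal E$ and $H$ from Lemma \ref{lem:hole} with $\vartheta=\vartheta_0$, and put
\begin{equation}\label{eq:Rtwo}
R=\frac{H\log\ell}{8\vartheta_0}\geq\frac{\log w\log\bar k}{C\vartheta_0}.
\end{equation}
By that lemma and the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma_+-\sigma_-$ on $\mathcal E$, of total variation at most $\ell$, whose moments up to degree $R$ are those of $\delta_0$. If $\sigma_-$ has mass $M$, then $M\leq\ell$ and $\sigma_+$ has mass $M+1$. With $\mathbf 1=(1,\dots,1)\in\mathcal E$, define
\[\pi_j=\frac12+\frac j{2\ell},\qquad\kappa_j^{\pm}=\frac{\sigma_\pm}{2\ell}+\Big(\pi_j-\frac M{2\ell}\Big)\delta_{\mathbf 1}.\]
The $\kappa_j^\pm$ are positive measures on $\mathcal E$. The mass of $\kappa_j^-$ is $\pi_j$, and the mass of $\kappa_j^+$ is $\pi_{j+1}$.

Define $\mu_j$ as the following mixture.
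\begin{itemize}
\item With probability $1-\pi_j$, all switches of the clique are $-1$ and all its signals are $0$.
\item With probability $\pi_j$, draw $x^{(j-1)}$ from $\kappa_{j-1}^+/\pi_j$ and, independently, $x^{(j)}$ from $\kappa_j^-/\pi_j$. Let $i$ be the first index with $x_i^{(j-1)}\geq\vartheta_0$, taking $i=1$ if $j=1$. Set $z_0^{(j)},\dots,z_{i-1}^{(j)}$ equal to $1$ and the other switches equal to $-1$.
\end{itemize}
All rules of the clique hold in both cases. The laws of $x^{(j)}$ under $\mu_j$ and $\mu_{j+1}$ differ by
\[\big((1-\pi_j)\delta_0+\kappa_j^-\big)-\big((1-\pi_{j+1})\delta_0+\kappa_j^+\big)=\frac{\delta_0-\sigma_++\sigma_-}{2\ell},\]
which annihilates all polynomials of degree at most $R$. Cliques that are not neighbours share only $t$. The pseudo-mean of $\Xi$ is $\pi_1-\pi_\ell\leq-\frac14$, as required.

\paragraph{Conclusion.}
If $\bar k<w^3$, then $\log w\log\bar k\leq Cw$, and we use the first system. Otherwise we use the first system when $w\geq\log w\log\bar k$, and the second when not. This choice does not depend on $\varepsilon$. In each case \eqref{eq:Rone} or \eqref{eq:Rtwo} gives $R\geq(w+\log w\log\bar k)/(C\vartheta_0)$, and the theorem follows from \eqref{eq:theta}.\qed

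\begin{thebibliography}{99}

\bibitem{BR} F.~Bach and A.~Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. \emph{SIAM J. Optim.} 33, 2023.

\bibitem{BM} L.~Baldi and B.~Mourrain. On the effective Putinar's Positivstellensatz and moment approximation. \emph{Math. Program.} 200, 2023.

\bibitem{BS} L.~Baldi and L.~Slot. Degree bounds for Putinar's Positivstellensatz on the hypercube. \emph{SIAM J. Appl. Algebra Geom.} 8, 2024.

\bibitem{Opt} A.~Taveira Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron, L.~Slot, L.~F.~Vargas and J.~Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

\bibitem{Boas} R.~P.~Boas. \emph{Entire Functions}. Academic Press, 1954.

\bibitem{EI} A.~Eskenazis and P.~Ivanisvili. Polynomial inequalities on the Hamming cube. \emph{Probab. Theory Related Fields} 178, 2020.

\bibitem{FF} K.~Fang and H.~Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. \emph{Math. Program.} 190, 2021.

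\bibitem{GKV} S.~Gribling, E.~de Klerk and J.~C.~Vera. Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies. arXiv:2605.31496, 2026.

\bibitem{Gri} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.} 259, 2001.

\bibitem{GNS} D.~Grimm, T.~Netzer and M.~Schweighofer. A note on the representation of positive polynomials with structured sparsity. \emph{Arch. Math.} 89, 2007.

\bibitem{Gro} T.~H.~Gronwall. \"Uber die Gibbssche Erscheinung und die trigonometrischen Summen $\sin x+\frac12\sin2x+\dots+\frac1n\sin nx$. \emph{Math. Ann.} 72, 1912.

\bibitem{HVZ} O.~Heijmans-Kuryatnikova, J.~C.~Vera and L.~F.~Zuluaga. Degree bounds for Positivstellens\"atze of general semialgebraic sets. arXiv:2605.15821, 2026.

\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.

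\bibitem{KMR} M.~Korda, V.~Magron and R.~R\'ios-Zertuche. Convergence rates for sums-of-squares hierarchies with correlative sparsity. \emph{Math. Program.}, 2025, 435--473. Statements and numbering refer to arXiv:2303.14824, version of March 2023.

\bibitem{Las01} J.~B.~Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.} 11, 2001.

\bibitem{Las06} J.~B.~Lasserre. Convergent SDP-relaxations in polynomial optimization with sparsity. \emph{SIAM J. Optim.} 17, 2006.

\bibitem{LS} M.~Laurent and L.~Slot. An effective version of Schm\"udgen's Positivstellensatz for the hypercube. \emph{Optim. Lett.} 17, 2023.

\bibitem{NQTZ} J.~Nie, Z.~Qu, X.~Tang and L.~Zhang. A characterization for tightness of the sparse Moment-SOS hierarchy. arXiv:2406.06882, 2024.

\bibitem{Par} P.~A.~Parrilo. Semidefinite programming relaxations for semialgebraic problems. \emph{Math. Program.} 96, 2003.

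\bibitem{Put} M.~Putinar. Positive polynomials on compact semi-algebraic sets. \emph{Indiana Univ. Math. J.} 42, 1993.

\bibitem{Sch} K.~Schm\"udgen. The $K$-moment problem for compact semi-algebraic sets. \emph{Math. Ann.} 289, 1991.

\bibitem{Scho} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In \emph{Proc. FOCS}, 2008.

\bibitem{She} A.~A.~Sherstov. The intersection of two halfspaces has high threshold degree. \emph{SIAM J. Comput.} 42, 2013.

\bibitem{WKKM} H.~Waki, S.~Kim, M.~Kojima and M.~Muramatsu. Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity. \emph{SIAM J. Optim.} 17, 2006.

\bibitem{ZG} Y.~Zhao and T.~Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976, 2026.

\end{thebibliography}
\end{document}
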